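# On recovering signed eigenvectors from approximate spectra of a covariance matrix and its minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue-eigenvector identity turns bounds on the spectra of a covariance matrix and its minors into bounds on the magnitudes of eigenvector entries. We ask how much accuracy is lost by keeping only these spectra and discarding the matrix. For a typical (Haar-distributed) eigenbasis, we prove that the loss is an absolute constant factor. Up to the unavoidable symmetries, approximate spectra determine the signed eigenvectors with the same total squared error that the Davis–Kahan theorem obtains from the whole matrix. This holds simultaneously for all eigenvalue configurations and noise levels, and the order is optimal for each of them. The main ingredient is that a Haar orthogonal matrix is determined by the magnitudes of its entries with a Lipschitz constant independent of the dimension, even after an adversary deletes a constant fraction of them.

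**Keywords:** confidence sets, eigendecomposition, eigenvalue-eigenvector identity, orthostochastic matrices, phase retrieval

## 1 Introduction

Let $\Sigma=V\Lambda V^T$ be a real symmetric $p\times p$ matrix with eigenvalues $\lambda_1\le\dots\le\lambda_p$. We call any such orthogonal $V$, with columns $v_1,\dots,v_p$ in this order, an *eigenvector matrix*. Let $M_j$ be $\Sigma$ with row and column $j$ removed.

Popordanoska et al. (2022) construct confidence intervals for the entries of $V$ from a bound $\|\hat\Sigma-\Sigma\|_2\le\varepsilon$. They locate the eigenvalues of $\Sigma,M_1,\dots,M_p$ by Weyl's theorem and convert them into intervals for the squared entries of $V$. They then borrow signs from the empirical eigenvectors and tighten the intervals using orthonormality.

The first step replaces the operator norm by the pseudometric
$$\Delta(\Sigma,\Sigma')=\max\Big\{\max_k|\lambda_k(\Sigma)-\lambda_k(\Sigma')|,\ \max_{j,k}|\lambda_k(M_j)-\lambda_k(M_j')|\Big\}\le\|\Sigma-\Sigma'\|_2 .$$
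This looks costly. Each squared entry becomes a ratio of two products of $p-1$ noisy factors, and the $p^2$ signs do not appear at all. *If orthonormality is exploited completely, how much has really been lost?*

Reversing a coordinate axis changes none of the spectra, and each eigenvector is defined only up to sign. The appropriate distance is therefore
$$d(V,W)=\min_{D_1,D_2}\|V-D_1WD_2\|_F ,$$
where $D_1,D_2$ are diagonal with entries $\pm1$. Put $g_i=\min_{k\ne i}|\lambda_i-\lambda_k|$ and, reading $\varepsilon/0$ as $\infty$,
$$\kappa(\varepsilon)=\sum_{i=1}^p\min\{1,\varepsilon^2/g_i^2\}.$$
The Davis–Kahan theorem, in the form given by Yu et al. (2015), shows that $\|\Sigma-\Sigma'\|_2\le\varepsilon$ implies $d(V,W)^2\le8\kappa(\varepsilon)$ for any eigenvector matrix $W$ of $\Sigma'$. We prove that for a typical $V$,
$$\Delta(\Sigma,\Sigma')\le\varepsilon\quad\Longrightarrow\quad d(V,W)^2\le C\kappa(\varepsilon),\tag{1}$$
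where $C$ is an absolute constant.

After a review of earlier work, Sections 3–5 establish the following for Haar-distributed $V$.

1. Orthonormality stably restores a constant fraction of missing entries in every row and column, and its convex relaxation suffices (Theorem 1).
2. The magnitudes of the entries determine $V$ in the distance $d$, with a dimension-free Lipschitz constant (Theorem 2).
3. Implication (1) holds for every $\Lambda$ and $\varepsilon$, and its order cannot be improved even when $\Delta$ is replaced by the operator norm (Theorem 4).

## 2 Related work

The question touches inverse eigenvalue problems, orthostochastic matrices and recovery from random measurements.

Denton et al. (2022) survey the eigenvalue-eigenvector identity and obtain relative signs from additional minors taken in rotated bases. Maciążek and Smilansky (2022) reconstruct a symmetric matrix from the spectra of nested minors together with sign data. Yacoubou Djima and Yim (2025) use spectral measures attached to all pairs of coordinates. For a single pair of interlacing spectra, Śniady (2024) studies the continuity of the distribution function of the spectral measure. Our data contain no signs or additional minors, and we need control of the individual atoms of each spectral measure.

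Entrywise squares of orthogonal matrices are called orthostochastic (Chterental and Đoković, 2008). The closest result to ours is due to Dey et al. (2020). Their proofs of Theorem 2.3 and Proposition 2.4 show that a generic orthogonal matrix is determined by its squared entries, up to row and column signs. This gives the noiseless case of (1) for simple spectra. The argument is algebraic and provides no stability constant. We know of no earlier bound that is uniform in the dimension.

Lemma 1 below collects standard estimates. They are versions of the uncertainty principle of Lyubarskii and Vershynin (2010) and of conditions for stable phase retrieval (Bandeira et al., 2014; Voroninski and Xu, 2016). Those works recover a vector using a known random matrix, whereas here the random matrix is the unknown. Theorem 1 resembles the product expansion of random codes over finite fields (Kalachev and Panteleev, 2022). From that work we take the idea of treating matrices with sparse rows and columns rank by rank.

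## 3 Bounding the perturbation of an orthogonal matrix

### 3.1 Haar-distributed matrices

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\|\cdot\|$ for the Euclidean norm. The operations $|A|$ and $A\odot B$ are entrywise. The submatrix with rows $I$ and columns $J$ is $A_{IJ}$. For a set $T$ of positions, $A_T$ agrees with $A$ on $T$ and vanishes elsewhere.

**Definition 1.** A *line* is a row or a column. A set of positions is *$\eta$-thin* if it has at most $\eta p$ elements in every line.

The letters $C,c$ denote positive absolute constants, and $\omega(\eta)=\sqrt{\eta\log(e/\eta)}$. Unless stated otherwise, $V$ is Haar distributed on $O(p)$. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-c\sqrt p}$, where these two constants may depend on parameters that have been fixed. We may therefore assume throughout that $p$ is large.

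We use three standard facts.

**(F1) Concentration** (Meckes, 2019, Theorem 5.17). If $f$ is $L$-Lipschitz on $O(p)$ for the Frobenius norm, then
$$\mathbb P\big(|f(V)-\mathbb E[f(V)\mid\det V]|>Lt\big)\le2e^{-cpt^2}.$$
Negating one column shows that the two conditional means differ by at most $2L$. If $f\ge0$, each is at most $2\mathbb Ef$.

**(F2) Sudakov minoration and majorizing measures** (Talagrand, 2014, Chapter 2). Let $\mathcal K$ be a bounded subset of a Euclidean space, with Gaussian width $w=\mathbb E\sup_{P\in\mathcal K}\langle G,P\rangle$ for a standard Gaussian $G$. Then $\mathcal K$ contains a $t$-net of size at most $\exp(Cw^2/t^2)$. It also has subsets $\mathcal K_n$ with $|\mathcal K_n|\le2^{2^n}$ and
$$\sum_{n\ge0}2^{n/2}\operatorname{dist}(P,\mathcal K_n)\le Cw\qquad\text{for all }P\in\mathcal K.$$

**(F3) Small balls.** Let $v$ be uniform on the unit sphere of a subspace $\mathcal H_0\subset\mathbb R^p$. Let $\mathcal H\subset\mathcal H_0$ have dimension $q\le\dim\mathcal H_0-2$. The explicit density of the projection $P_{\mathcal H}v$ is at most $(p/2\pi)^{q/2}$. Hence, for $y\in\mathcal H$ and $t>0$,
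$$\mathbb P(\|P_{\mathcal H}v\|\le t)\le(ept^2/q)^{q/2},\qquad\mathbb E\exp\Big(-\frac{p\|P_{\mathcal H}v-y\|^2}{2t^2}\Big)\le t^q .$$

**Lemma 1.** *There are absolute constants $\tau,\eta_1\in(0,1/2)$ such that, for fixed $\eta\in(0,\eta_1]$, the following hold w.h.p. for both $V$ and $V^T$.*

- *(i) $\|V_{IJ}\|_2\le C\omega(\eta)$ whenever $|I|,|J|\le\eta p$.*
- *(ii) $\|V_{IJ}a\|\ge\tau\|a\|$ for all $a$, whenever $|I|\ge p/4$ and $|J|\le\eta p$.*
- *(iii) The positions with $|V_{ji}|\le\eta/(20\sqrt p)$ form an $\eta$-thin set.*
- *(iv) $\sum_jV_{ji}^4\le C/p$ for every $i$.*

*Proof.* (i) Fixed unit vectors satisfy $\mathbb P(|x^TVy|>t)\le2e^{-pt^2/2}$. Take a union bound over $1/4$-nets of the relevant coordinate spheres. There are at most $(9e/\eta)^{2\eta p}$ pairs.

(ii) The function $\psi(x)=\min_{|I|=\lceil p/4\rceil}\|x_I\|$ is 1-Lipschitz. For a fixed unit vector $a$ and small $\tau$, (F3) gives
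$$\mathbb P(\psi(Va)\le2\tau)\le2^p(16e\tau^2)^{p/8}\le e^{-p}.$$
For small $\eta_1$, the unit vectors with at most $\eta_1p$ non-zero entries have a $\tau$-net of size at most $(3e/(\tau\eta_1))^{\eta_1p}\le e^{p/2}$. A union bound finishes the argument.

(iii) Let $q=\lceil\eta p\rceil$. By (F3), a given line has $q$ such entries with probability at most $\binom pq(\sqrt e\,\eta/20)^q\le e^{-q}$.

(iv) The $\ell_4$ norm of a column is 1-Lipschitz and has mean at most $(3/p)^{1/4}$. Apply (F1) with $t=p^{-1/4}$. ∎

### 3.2 Orthonormality constraints

**Theorem 1 (Missing entries).** *There is an absolute constant $\eta_0>0$ such that w.h.p.*
$$\|V-W\|_F\le\eta_0^{-1}\|(V-W)_{T^c}\|_F$$
*for every $\eta_0$-thin set $T$ and every matrix $W$ with $\|W\|_2\le1$.*

The proof is in Appendix A. The set $T$ may depend on $V$ and $W$.

Suppose, for instance, that valid signed intervals of widths $\ell_{ji}$ are available only outside $T$. Every contraction satisfying them lies within Frobenius distance $C(\sum_{T^c}\ell_{ji}^2)^{1/2}$ of $V$. Finding such a contraction is a semidefinite feasibility problem.

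## 4 Bounding the eigenvectors from the magnitudes of their entries

We first exclude sign patterns that are far from row and column sign changes. The proof is in Appendix B.

**Proposition 1.** *For every $\gamma\in(0,1)$ there is $\xi>0$ such that the following holds w.h.p. If $S\in\{\pm1\}^{p\times p}$ and $\|S\odot V-W\|_F\le\xi\sqrt p$ for some $W\in O(p)$, then $S$ differs from a rank-one sign matrix in at most $\gamma p^2$ positions.*

The remaining sign errors need not form a thin set, because they may accumulate in a few lines. The next proof controls those lines separately.

**Theorem 2 (Stable recovery of signs).** *There is an absolute constant $\beta>0$ such that w.h.p.*
$$d(V,W)\le C\,\big\|(|V|-|W|)_{T^c}\big\|_F$$
*for every $W\in O(p)$ and every set $T$ of at most $\beta p^2$ positions with at most $p/2$ in each line.*

*Proof.* Let $\eta\le\min(\eta_0,\eta_1)$ be a small absolute constant, chosen in the last step. Put $\gamma=\eta^2/2$, take $\xi$ from Proposition 1, and let $\beta\le\gamma$ be small in terms of $\xi$. We work on the events of Theorem 1, Proposition 1, and Lemma 1 with parameters $\eta$ and $\sqrt\beta$.

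Write $\rho=\|(|V|-|W|)_{T^c}\|_F$. Since $d\le2\sqrt p$, we may assume that $\rho\le\beta\sqrt p$.

*Step 1: most signs agree.* At most $\sqrt\beta p$ columns contain more than $\sqrt\beta p$ elements of $T$. Applying Lemma 1(i) to each of the other columns gives $\|V_T\|_F^2\le C\omega(\sqrt\beta)^2p$. Also,
$$\|W_T\|_F^2-\|V_T\|_F^2=\|V_{T^c}\|_F^2-\|W_{T^c}\|_F^2\le2\sqrt p\,\rho\le2\beta p.$$
For small $\beta$ it follows that $\||V|-|W|\|_F\le\xi\sqrt p$. By Proposition 1, after changing row and column signs of $W$, at most $\gamma p^2$ positions have $V_{ji}W_{ji}<0$.

Now choose the row and column signs of $W$ to minimize the size of
$$F=\{(j,i)\notin T:V_{ji}W_{ji}<0\},$$
and put $\Omega=F\cup T$. Then $|\Omega|\le\eta^2p^2$. By minimality, $F$ occupies at most half of the positions outside $T$ in any line. Thus every line has at least $p/4$ positions outside $\Omega$.

Let $B=V-W$, with columns $b_k$. We have $\|B_{\Omega^c}\|_F\le\rho$. Denote the column norms of $B_{\Omega^c}$ by $\rho_k$.

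*Step 2: crowded lines.* Let $J$ index the columns with more than $\eta p$ elements of $\Omega$, so that $|J|\le\eta p$. Write $V_J$ and $B_J$ for the corresponding column submatrices. Since $R=V^TW$ is orthogonal,
$$\|R_{J^cJ}\|_F^2=|J|-\|R_{JJ}\|_F^2=\|R_{JJ^c}\|_F^2 .$$
For $k\notin J$, column $k$ of $R_{JJ^c}$ is $-V_J^Tb_k$. Split $b_k$ into its parts on and off $\Omega$. Lemma 1(i) then gives $\|V_J^Tb_k\|\le C\omega(\eta)\|b_k\|+\rho_k$. Therefore
$$\|R_{J^cJ}\|_F\le C\omega(\eta)\|B\|_F+\rho.\tag{2}$$

For $k\in J$, write $b_k=V_Ja_k+u_k$ with $V_J^Tu_k=0$. Then $\sum_{k\in J}\|u_k\|^2=\|R_{J^cJ}\|_F^2$. Apply Lemma 1(ii) to the positions of column $k$ outside $\Omega$. This gives $\tau\|a_k\|\le\rho_k+\|u_k\|$, and so $\|b_k\|\le\tau^{-1}(\rho_k+2\|u_k\|)$. Together with (2),
$$\|B_J\|_F\le C\rho+C\omega(\eta)\|B\|_F .$$
Transposition gives the same estimate for the rows with more than $\eta p$ elements of $\Omega$.

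*Step 3: the other lines.* Removing the crowded lines from $\Omega$ leaves an $\eta_0$-thin set. Theorem 1, applied to that set, yields
$$\|B\|_F\le C\rho+C\omega(\eta)\|B\|_F,$$
with $C$ independent of $\eta$. Choose $\eta$ so that $C\omega(\eta)\le1/2$. ∎

In particular, knowing every magnitude to relative accuracy $t$ gives $d(V,W)/\sqrt p\le Ct$. The accuracy need not improve as $p$ grows. The freedom to choose $T$ also lets us ignore the entries on which the eigenvalue-eigenvector identity is badly conditioned.

**Corollary 1.** *There is an absolute constant $\zeta\in(0,1)$ such that w.h.p., for every $W\in O(p)$,*
$$d(V,W)^2\le\frac Cp\sum_{(j,i):\,pV_{ji}^2>\zeta^2}\min\Big\{1,\Big(\frac{W_{ji}^2}{V_{ji}^2}-1\Big)^2\Big\}.$$

*Proof.* Take $\zeta=\beta/40$ and $M^2=4/\beta$. Let $T$ consist of the positions where $|V_{ji}|\le\zeta/\sqrt p$ or $\max(|V_{ji}|,|W_{ji}|)>M/\sqrt p$. By Lemma 1(iii) and the unit length of all lines, $T$ is $\beta$-thin. Outside $T$,
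$$\big||V_{ji}|-|W_{ji}|\big|\le\frac M{\sqrt p}\min\big\{1,|W_{ji}^2/V_{ji}^2-1|\big\}.$$
Apply Theorem 2. ∎

## 5 Bounding the eigenvectors from the spectra

### 5.1 Stability of the eigenvalue-eigenvector identity

This subsection is deterministic.

**Theorem 3 (Eigenvalue-eigenvector identity; see Denton et al., 2022).** *Let $\mu_1\le\dots\le\mu_{p-1}$ be the eigenvalues of $M_j$. Then $\lambda_k\le\mu_k\le\lambda_{k+1}$, and*
$$\sum_k\frac{V_{jk}^2}{z-\lambda_k}=\frac{\prod_k(z-\mu_k)}{\prod_k(z-\lambda_k)},\qquad V_{ji}^2\prod_{k\ne i}(\lambda_i-\lambda_k)=\prod_k(\lambda_i-\mu_k).\tag{3}$$

Bounding each factor separately costs a factor $\log p$ even for equally spaced eigenvalues. We instead retain the cancellation between factors.

Rescale so that $\varepsilon=1$, and let $\mathcal I=\{i:g_i>1\}$. Then $\kappa=|\mathcal I^c|+\sum_{i\in\mathcal I}g_i^{-2}$. For $i\in\mathcal I$ and $a\in\mathbb R^p$, define
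$$H_i(a)=\sum_{k\ne i}\frac{a_k}{\lambda_i-\lambda_k},\qquad S_i(a)=\sum_{k\ne i}\frac{|a_k|}{(\lambda_i-\lambda_k)^2}.$$

**Lemma 2.** *There are weights $w_k\ge0$, depending only on the eigenvalues, with $\sum_kw_k\le C\kappa$ and $w_k\ge1$ for $k\notin\mathcal I$, such that for all $a$*
$$\sum_{i\in\mathcal I}\big(\min\{1,H_i(a)^2\}+S_i(a)\big)\le\sum_kw_k(1+a_k^2).$$

The proof is in Appendix C.

**Proposition 2.** *Let $V,W$ be eigenvector matrices of $\Sigma,\Sigma'$, where $\Delta(\Sigma,\Sigma')\le1$. For every $j$ and $\zeta\in(0,1)$,*
$$\sum_{i:\,pV_{ji}^2>\zeta^2}\min\Big\{1,\Big(\frac{W_{ji}^2}{V_{ji}^2}-1\Big)^2\Big\}\le C\zeta^{-4}\sum_kw_k(1+p^2V_{jk}^4).$$

*Proof.* The indices outside $\mathcal I$ contribute at most $|\mathcal I^c|\le\sum_kw_k$. Put $a_k=pV_{jk}^2$ and fix $i\in\mathcal I$ with $a_i>\zeta^2$.

Let $\phi(z)=(z-\lambda_i)\sum_ka_k/(z-\lambda_k)$. At $z=\lambda_i$ we have $\phi=a_i$, $\phi'=H_i(a)$ and $\phi''=-2S_i(a)$. Computing $-(\phi'/\phi)'$ from these values and from the product in (3) gives
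$$\Xi_i:=\sum_k\frac1{(\lambda_i-\mu_k)^2}=S_i(\mathbf 1)+\frac{H_i(a)^2}{a_i^2}+\frac{2S_i(a)}{a_i}.\tag{4}$$

Let $e_k=\lambda_k(\Sigma')-\lambda_k$ and $f_k=\lambda_k(M_j')-\mu_k$. All of these lie in $[-1,1]$. Set $\mu_p=+\infty$ and $f_p=0$.

Suppose first that $\Xi_i\le1/16$. Then every $\mu_k$, and every $\lambda_k$ with $k\ne i$, is at distance at least 4 from $\lambda_i$. By (3),
$$\frac{W_{ji}^2}{V_{ji}^2}=\prod_k\Big(1+\frac{e_i-f_k}{\lambda_i-\mu_k}\Big)\Big/\prod_{k\ne i}\Big(1+\frac{e_i-e_k}{\lambda_i-\lambda_k}\Big).$$
Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, the logarithm of this ratio is within $8\Xi_i$ of
$$H_i(e-f)+\frac{e_i-f_i}{\lambda_i-\mu_i}+\sum_{k\ne i}(e_i-f_k)\Big(\frac1{\lambda_i-\mu_k}-\frac1{\lambda_i-\lambda_k}\Big).$$
By interlacing, the intervals $[\lambda_k,\mu_k]$ with $k\ne i$ have disjoint interiors and lie at distance at least $\Xi_i^{-1/2}$ from $\lambda_i$. The total variation of $t\mapsto1/(\lambda_i-t)$ over them is thus at most $2\sqrt{\Xi_i}$. Hence
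$$\big|\log(W_{ji}^2/V_{ji}^2)\big|\le|H_i(e-f)|+8\sqrt{\Xi_i},$$
and consequently
$$\min\{1,(W_{ji}^2/V_{ji}^2-1)^2\}\le C\min\{1,H_i(e-f)^2\}+C\min\{1,\Xi_i\}.$$
The last inequality is trivial when $\Xi_i>1/16$. Finally, (4) gives
$$\min\{1,\Xi_i\}\le S_i(\mathbf1)+\zeta^{-4}\min\{1,H_i(a)^2\}+2\zeta^{-2}S_i(a).$$
Sum over $i$ and apply Lemma 2 to $e-f$, $\mathbf 1$ and $a$. ∎

### 5.2 Rate of convergence

**Theorem 4 (Main result).** *With probability at least $1-Ce^{-c\sqrt p}$, a Haar matrix $V$ has the following properties simultaneously for all $\lambda_1\le\dots\le\lambda_p$ and all $\varepsilon>0$. Put $\Sigma=V\Lambda V^T$.*

- *(a) If $\Sigma'$ is real symmetric and $\Delta(\Sigma,\Sigma')\le\varepsilon$, then every eigenvector matrix $W$ of $\Sigma'$ satisfies $d(V,W)^2\le C\kappa(\varepsilon)$.*
- *(b) There is $W\in O(p)$ with $\|W\Lambda W^T-\Sigma\|_2\le\varepsilon$ and $d(V,W)^2\ge c\kappa(\varepsilon)$.*

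*Proof.* We work on the events of Corollary 1 and Lemma 1, which involve neither $\Lambda$ nor $\varepsilon$.

(a) Rescale to $\varepsilon=1$. Corollary 1, Proposition 2 and Lemma 1(iv) give
$$d(V,W)^2\le C\sum_kw_k\Big(1+p\sum_jV_{jk}^4\Big)\le C\kappa .$$

(b) Let $\theta_k=\min\{1,\varepsilon/(\lambda_{k+1}-\lambda_k)\}$ for $k<p$. Then $\kappa\le2\sum_k\theta_k^2$, so the indices of one parity have $\sum\theta_k^2\ge\kappa/4$. For each such $k$, rotate the pair $v_k,v_{k+1}$ through the angle $\theta_k$. Call the resulting matrix $W$ and its columns $v_k'$.

The rotation planes are orthogonal, so
$$\|W\Lambda W^T-\Sigma\|_2\le\max_k(\lambda_{k+1}-\lambda_k)\sin\theta_k\le\varepsilon.$$
Real numbers satisfy $||x|-|y||=\min_\pm|x\pm y|$. For each chosen $k$, one of the two signs attains this minimum on at least half of the coordinates of $v_k,v_k'$. Lemma 1(ii), with $J=\{k,k+1\}$, gives
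$$\big\||v_k|-|v_k'|\big\|\ge\tau\min_\pm\|v_k\pm v_k'\|=2\tau\sin(\theta_k/2).$$
Sum the squares and use $d(V,W)\ge\||V|-|W|\|_F$. ∎

### 5.3 Confidence sets

Given an estimator $\hat\Sigma$ and a radius $\varepsilon$, let $\mathcal C$ be the set of eigenvector matrices of all real symmetric $\Sigma'$ with $\Delta(\hat\Sigma,\Sigma')\le\varepsilon$. This set depends on $\hat\Sigma$ only through its $p+1$ spectra.

**Corollary 2.** *Fix $\Sigma=V\Lambda V^T$ with $V$ in the event of Theorem 4. Suppose that $\|\hat\Sigma-\Sigma\|_2\le\varepsilon$ with probability at least $1-\delta$. Then, with at least that probability, $V\in\mathcal C$ and $\sup_{W\in\mathcal C}d(V,W)^2\le C\kappa(\varepsilon)$.*

*Proof.* Weyl's theorem gives $\Delta(\hat\Sigma,\Sigma)\le\varepsilon$. Every $\Sigma'$ in the definition of $\mathcal C$ then has $\Delta(\Sigma,\Sigma')\le2\varepsilon$. Apply Theorem 4(a) and $\kappa(2\varepsilon)\le4\kappa(\varepsilon)$. ∎

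Any valid radius may be used. The radius in Lemma 1 of Popordanoska et al. (2022) is not valid in general, because it applies a one-dimensional normal quantile to the norm of a vector. For standard Gaussian data it is asymptotic to $2\Phi^{-1}(1-\delta/2)/\sqrt n$, whereas the error has order $\sqrt{p/n}$.

## 6 Examples

**Gaussian data.** Let $V$ be as in Corollary 2, and let the eigenvalues be equally spaced in $[1,2]$. For $n\ge p+\log(1/\delta)$ centered Gaussian observations, the sample covariance admits the radius $\varepsilon=C\sqrt{(p+\log(1/\delta))/n}$ (Vershynin, 2018, Section 4.7). With probability at least $1-\delta$,
$$\sup_{W\in\mathcal C}\frac{d(V,W)^2}{p}\le\frac{Cp^2(p+\log(1/\delta))}{n}.$$
For fixed $\delta$, the mean squared error per eigenvector therefore vanishes once $n\gg p^3$. Popordanoska et al. report that their intervals need exponentially many samples in practice. This example shows that the passage to spectra does not itself force such a cost.

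**Hadamard eigenbases.** Theorem 4(a) fails for some $V$, even with perfectly flat entries. Let $p=2^m$ with $m\ge2$. Choose a linear map $A$ of $\mathbb F_2^m$ such that $A$ and $A+\mathrm{Id}$ are invertible, for example multiplication by an element of $\mathbb F_{2^m}\setminus\{0,1\}$. Put
$$V_{xy}=p^{-1/2}(-1)^{x\cdot y},\qquad W_{xy}=p^{-1/2}(-1)^{x\cdot Ay}.$$
By (3), $\Delta(V\Lambda V^T,W\Lambda W^T)=0$ for every $\Lambda$. However, $\sqrt p\,V\odot W$ is orthogonal, so $\langle V,D_1WD_2\rangle\le\sqrt p$ for all $D_1,D_2$. Thus $d(V,W)^2\ge2p-2\sqrt p$.

## 7 Discussion and conclusions

For a typical eigenbasis, the spectra of a matrix and its minors locate the eigenvectors as accurately as an operator-norm bound on the whole matrix, up to an absolute constant and reversals of the coordinate axes. Orthonormality supplies both the signs and the entries on which the identity is unstable.

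The result has limitations. It controls the total error over all eigenvectors and does not give sharp intervals for individual entries. The constants from the proofs are too large for numerical use. Completion from signed intervals is a convex problem, but we give no efficient algorithm for finding the signs from noisy magnitudes. Finally, the proof uses the finiteness of the set of sign patterns and does not cover complex Hermitian matrices.

## Appendix A Proof of Theorem 1: Recovery of missing entries

### A.1 Overview

Call $N$ *accretive* if $x^TNx\ge0$ for all $x$. If $\|W\|_2\le1$, then $V^T(V-W)=\mathrm{Id}-V^TW$ is accretive. Define the deterministic set
$$\mathcal B=\{B:\|B\|_F=1,\ \|B_{T^c}\|_F\le\eta\text{ for some }\eta\text{-thin }T\}.$$
It suffices to show that, for a small absolute $\eta$, w.h.p. no $B\in\mathcal B$ makes $V^TB$ accretive. We then take $\eta_0=\eta$.

We first prove that such a $B$ has nearly flat singular values, and then exclude flat matrices. We choose a small absolute constant $\alpha\in(0,1/2)$ first and $\eta$ afterwards. Write $\omega=\omega(\eta)$.

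### A.2 Approximation at every rank

Write $B\in\mathcal B$ as $X+E$, where $X=B_T$ and $\|E\|_F\le\eta$. Let $G$ be a standard Gaussian matrix. The columns of $X$ have at most $\eta p$ non-zero entries, and $\|BB^T-XX^T\|_*\le2\eta$. Hence
$$\langle G,BB^T\rangle\le\max_{|J|\le\eta p}\|G_{JJ}\|_2+2\eta\|G\|_2,\qquad\langle G,B\rangle\le\max_{|T|\le\eta p^2}\|G_T\|_F+\eta\|G\|_F .$$
Gaussian concentration and a union bound show that $\mathcal K=\{BB^T:B\in\mathcal B\}$ has width at most $C\omega\sqrt p$, and that $\mathcal B$ has width at most $C\omega p$. Since $\mathcal B$ is closed under transposition, $\mathcal K$ also contains each $B^TB$.

Let $r$ range over the powers of two in $[1,\alpha p]$. Put $\mathcal N_r=\mathcal K_n$ with $n=\lfloor\log_2(\alpha rp)\rfloor$, where the sets $\mathcal K_n$ come from (F2). Then $|\mathcal N_r|\le e^{\alpha rp}$, and
$$\sum_r\sqrt r\,\operatorname{dist}(P,\mathcal N_r)\le C\omega/\sqrt\alpha\qquad(P\in\mathcal K).\tag{5}$$

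For $A\in\mathcal N_r$, fix a projection $\Pi_A$ onto $r$ leading eigenvectors of $A$. For $A,A'\in\mathcal N_r$, the function $\|\Pi_AV\Pi_{A'}\|_F$ is 1-Lipschitz in $V$, and its second moment is $r^2/p\le\alpha r$. By (F1), it exceeds $C\sqrt{\alpha r}$ with probability at most $2e^{-3\alpha rp}$. Thus, w.h.p.,
$$\|\Pi_AV\Pi_{A'}\|_F\le C\sqrt{\alpha r}\qquad\text{for all }r\text{ and all }A,A'\in\mathcal N_r.\tag{6}$$

### A.3 Accretivity forces flat singular values

Assume (6), and let $B\in\mathcal B$ be such that $N=V^TB$ is accretive. Let $\sigma_k$ be the singular values of $B$, and put
$$P=BB^T,\qquad Q=B^TB,\qquad m(t)=\#\{k:\sigma_k^2\ge t\}.$$
Then $\int_0^\infty m(t)\,dt=1$ and $m(t)\le1/t$. Let $P_t,Q_t$ be the spectral projections of $P,Q$ on $[t,\infty)$.

*Lower bound on the overlap.* The following computation is in the spirit of Kato's (1971) inequality for accretive operators. Let $Nx=\sigma y$ be a singular pair of unit vectors with $\sigma^2\ge64t$. Write $y=y_1+y_2$ with $y_1=Q_ty$. We have $Q_tx=x$ and $\|Ny_2\|\le\sqrt t\le\sigma/8$, so
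$$0\le\langle N(x-y_2),x-y_2\rangle\le\sigma\big(\|y_1\|-\|y_2\|^2+\tfrac14\big).$$
Since $\|y_2\|^2=1-\|y_1\|^2$, this forces $\|y_1\|\ge1/2$. The corresponding vectors $Vy$ are orthonormal and lie in the range of $P_t$. Therefore
$$\|P_tVQ_t\|_F^2\ge m(64t)/4.\tag{7}$$

*Upper bound on the overlap.* Let $t\ge t_0=16/(\alpha p)$ and suppose that $m(t/4)\ge1$. Choose the power of two $r$ with $2m(t/4)\le r<4m(t/4)$. Then $r\le\alpha p$. Let $A,A'\in\mathcal N_r$ be nearest to $P,Q$ respectively, and let $e_r$ be the larger of the two distances. We claim that
$$\|(\mathrm{Id}-\Pi_A)P_t\|_F\le\min\{\sqrt r,\,4e_r/t\}.\tag{8}$$
The left side is at most $\sqrt{m(t)}\le\sqrt{r/2}$. For the other bound there are two cases.

1. The $(r+1)$th largest eigenvalue of $A$ is at most $t/2$. Eigenpairs $(a,u')$ of $A$ and $(s,u)$ of $P$ satisfy $(s-a)\langle u',u\rangle=\langle u',(P-A)u\rangle$. The pairs contributing to (8) have $s-a\ge t/2$. Summing squares gives the bound $2e_r/t$.
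2. That eigenvalue exceeds $t/2$. Then, for $r/2<k\le r$, the $k$th largest eigenvalues of $A$ and $P$ differ by at least $t/4$. The Hoffman–Wielandt inequality gives $\sqrt{r/2}\le4e_r/t$.

This proves (8), and the same estimate holds for $Q_t$ and $A'$. Now
$$\|P_tVQ_t\|_F\le\|\Pi_AV\Pi_{A'}\|_F+\|(\mathrm{Id}-\Pi_A)P_t\|_F+\|(\mathrm{Id}-\Pi_{A'})Q_t\|_F.$$
Combining (6)–(8), we obtain for every $t\ge t_0$
$$m(64t)\le C\alpha\,m(t/4)+C\sum_r\min\{r,e_r^2/t^2\}.$$
This also holds, trivially, when $m(t/4)=0$.

Integrate over $t\ge t_0$, using $\int_0^\infty\min\{r,e_r^2/t^2\}\,dt=2\sqrt r\,e_r$ and (5). With $K=1024/\alpha$, we get
$$\sum_k(\sigma_k^2-K/p)_+\le C\alpha+C\omega/\sqrt\alpha\le1/100,\tag{9}$$
provided that $\alpha$, and then $\eta$, are small enough.

### A.4 Excluding flat matrices

Let $\mathcal B'$ be the deterministic subset of $\mathcal B$ on which the left side of (9) is at most $1/100$. By (F2), it contains a $0.1$-net of size at most $e^{C\omega^2p^2}$. Truncate the singular values of each net point at $\sqrt{K/p}$. This moves the point by at most $0.1$.

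We obtain a family of at most $e^{C\omega^2p^2}$ matrices $B_0$, with $\|B_0\|_2\le\sqrt{K/p}$ and $\|B_0\|_F\ge0.9$, that approximates $\mathcal B'$ within $0.2$.

Fix $B_0$, and let $f(V)$ be the Frobenius distance from $V^TB_0$ to the accretive matrices. Then $f=\|Y_-\|_F$, where $Y$ is the symmetric part of $V^TB_0$ and $Y_-$ is the negative part of $Y$. Since $\mathbb E\operatorname{tr}[(V^TB_0)^2]=\|B_0\|_F^2/p$, and $-V$ has the same law as $V$,
$$\mathbb Ef^2=\tfrac12\mathbb E\|Y\|_F^2=\tfrac14(1+1/p)\|B_0\|_F^2\ge0.45^2 .$$
The function $f$ is $\sqrt{K/p}$-Lipschitz. By (F1), both of its conditional means exceed $0.4$ for large $p$, and $\mathbb P(f\le0.3)\le2e^{-cp^2/K}$.

For small $\eta$, a union bound shows that w.h.p. $f>0.3$ for every $B_0$. On this event, no $B\in\mathcal B'$ makes $V^TB$ accretive. By (9), no $B\in\mathcal B$ does. ∎

## Appendix B Proof of Proposition 1: Excluding distant sign patterns

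### B.1 Overview

Fix a sign matrix $S$, with columns $s_k$, that differs from every rank-one sign matrix in more than $\gamma p^2$ positions. We show that, for some $\xi\in(0,1)$ depending only on $\gamma$,
$$\mathbb P\big(\operatorname{dist}(S\odot V,O(p))\le\xi\sqrt p\big)\le2pe^{-3p^2}.\tag{10}$$
A union bound over the $2^{p^2}$ sign matrices then proves the proposition. Constants $C_\gamma,c_\gamma$ depend only on $\gamma$.

Let $D_{kl}=\operatorname{diag}(s_k\odot s_l)$. Call $k$ and $l$ *far* if $D_{kl}$ has at least $\gamma p/2$ diagonal entries of each sign. Every $l$ is far from at least $\gamma p/2$ indices. Otherwise, replacing each $s_k$ by the nearer of $\pm s_l$ would change at most $\gamma p^2$ entries.

Put
$$k_0=\lfloor\gamma p/8\rfloor,\qquad q=\lfloor\gamma k_0/16\rfloor,\qquad h=\lfloor\gamma p/4\rfloor.$$
Hoeffding's inequality for a random subset shows that there is a set $K$ of $k_0$ indices containing, for every $l$, a subset $K_l$ of $4q$ indices far from $l$. Fix these sets, and a set $L$ of $q$ indices outside $K$.

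Let $A_l$ have columns $D_{kl}v_k$ for $k\in K_l$. Let $\Pi$ project onto the orthogonal complement of $\{v_k:k\in K\}$.

### B.2 The orthogonality constraints are non-degenerate

We claim that there is $\tau_0=\tau_0(\gamma)>0$ such that, for each $l$,
$$\mathbb P(\Pi A_l\text{ has fewer than }2q\text{ singular values}\ge\tau_0)\le e^{-3p^2}.\tag{11}$$

The product $\mathcal V$ of the singular values of $\Pi A_l$ is the volume spanned by the vectors $v_k$ for $k\in K$ and $D_{kl}v_k$ for $k\in K_l$. Reveal first the $v_k$ with $k\in K\setminus K_l$. Then reveal the pairs $(v_k,D_{kl}v_k)$ one at a time.

When a pair is revealed, the earlier vectors span a space $\mathcal F$ of dimension at most $2k_0\le\gamma p/4$. The pair multiplies the volume by the area $a_k$ spanned by its projections onto $\mathcal F^\perp$.

Choose $h$-dimensional subspaces $\mathcal H^\pm\subset\mathcal F^\perp\cap\ker(D_{kl}\mp\mathrm{Id})$, depending only on the past, and put $y^\pm=P_{\mathcal H^\pm}v_k$. The projections of the pair onto $\mathcal H^+\oplus\mathcal H^-$ are $y^++y^-$ and $y^+-y^-$. Thus $a_k\ge2\|y^+\|\|y^-\|$.

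Conditionally on the past, $v_k$ is uniform on the sphere of a subspace of dimension at least $p-k_0$ that contains $\mathcal H^\pm$. By (F3),
$$\mathbb P(a_k\le t^2\mid\text{past})\le2(C_\gamma t)^h.$$
Integrating this tail gives $\mathbb E[a_k^{-h/4}\mid\text{past}]\le C_\gamma^p$. Hence $\mathbb E\,\mathcal V^{-h/4}\le C_\gamma^{p^2}$.

The squared singular values of $\Pi A_l$ sum to at most $4q$, so the product of the largest $2q$ singular values is at most $2^q$. On the event in (11), we therefore have $\mathcal V\le(2\tau_0^2)^q$. By Markov's inequality, that event has probability at most $C_\gamma^{p^2}(2\tau_0^2)^{qh/4}$. Since $qh\ge c_\gamma p^2$, a small $\tau_0$ gives (11).

### B.3 The constraints are unlikely to hold

Condition on $(v_k)_{k\in K}$, outside the events (11) for $l\in L$. Put
$$Z=(S\odot V)^T(S\odot V)-\mathrm{Id}.$$
For $l\in L$, the entries of column $l$ of $Z$ in the rows $K_l$ form the vector $A_l^Tv_l$.

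Fix a matrix $Y$ and reveal the $v_l$, $l\in L$, successively. Each is uniform on the sphere of a subspace $\mathcal H_0$ of codimension less than $q$ in the range of $\Pi$. The restriction of $A_l^T$ to $\mathcal H_0$ therefore has at least $q$ singular values that are at least $\tau_0$. Let $\mathcal H$ be the span of $q$ corresponding right singular vectors. Then
$$\|A_l^Tv_l-Y_{K_l,l}\|\ge\tau_0\|P_{\mathcal H}v_l-y\|$$
for some $y\in\mathcal H$ determined by the past. Applying the second bound of (F3) at each of the $q$ steps gives
$$\mathbb P(\|Z-Y\|_F\le\xi\sqrt p)\le e^{p^2/2}\,\mathbb E\exp\Big(-\frac{p\|Z-Y\|_F^2}{2\xi^2}\Big)\le e^{p^2/2}(\xi/\tau_0)^{q^2}.$$

Now suppose that $S\odot V=W+E$ with $W\in O(p)$ and $\|E\|_F\le\xi\sqrt p$. Then $Z=W^TE+E^TW+E^TE$, so $\|Z\|_*\le3\xi p$. This trace-norm ball has Gaussian width at most $6\xi p^{3/2}$. By (F2), it is covered by $e^{Cp^2}$ Frobenius balls of radius $\xi\sqrt p$, with $C$ independent of $\xi$.

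The probability in (10) is thus at most
$$pe^{-3p^2}+e^{Cp^2}(\xi/\tau_0)^{q^2}.$$
Since $q^2\ge c_\gamma p^2$, a small $\xi$ gives (10). ∎

## Appendix C Proof of Lemma 2: Sums over an arbitrary spectrum

**The sums $S_i$.** Put $s_k=\sum_{i\in\mathcal I\setminus\{k\}}(\lambda_i-\lambda_k)^{-2}$, so that
$$\sum_{i\in\mathcal I}S_i(a)=\sum_ks_k|a_k|.$$
Each $\lambda_i$ with $i\in\mathcal I$ is at distance greater than 1 from all other eigenvalues. Hence $s_k\le2\sum_{m\ge1}m^{-2}<4$ for every $k$.

List the eigenvalues indexed by $\mathcal I$ as $t_1<t_2<\cdots$. By convexity,
$$(t_{n+m}-t_n)^{-2}\le m^{-3}\sum_{u=n}^{n+m-1}(t_{u+1}-t_u)^{-2}.$$
Summing over $n$ and $m$ gives $\sum_{k\in\mathcal I}s_k\le4\sum_{i\in\mathcal I}g_i^{-2}$.

**The sums $H_i$, for $a$ supported in $\mathcal I$.** In this paragraph all indices lie in $\mathcal I$. Put $h_k=H_k(\mathbf 1_{\mathcal I})$. As in Montgomery and Vaughan (1974), expand the squares and use
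$$\frac1{(x-\lambda_k)(x-\lambda_l)}=\frac1{\lambda_k-\lambda_l}\Big(\frac1{x-\lambda_k}-\frac1{x-\lambda_l}\Big).$$
This gives the identity
$$\sum_iH_i(a)^2=\sum_ka_k^2s_k+2\sum_{k\ne l}\frac{a_ka_l}{(\lambda_k-\lambda_l)^2}-2\sum_ka_kh_kH_k(a).$$
Taking $a=\mathbf 1_{\mathcal I}$ shows that $\sum_kh_k^2=\sum_ks_k$. For general $a$, the middle term is at most $2\sum_ka_k^2s_k$. The last term is at most $2\sum_ka_k^2h_k^2+\frac12\sum_kH_k(a)^2$. Therefore
$$\sum_iH_i(a)^2\le\sum_k(6s_k+4h_k^2)a_k^2 .$$

**The sums $H_i$, for $a$ supported in $\mathcal I^c$.** Let $\varphi(t)=\sum_ka_k/(t-\lambda_k)$. For non-negative $a$, Boole's identity (see Loomis, 1946) states that $\{t:|\varphi(t)|>u\}$ has Lebesgue measure $2\|a\|_1/u$. For signed $a$, the measure is thus at most $4\|a\|_1/u$. It follows that $\int\min\{1,\varphi^2\}\le8\|a\|_1$.

If $i\in\mathcal I$ and $|t-\lambda_i|\le1/2$, then $|\varphi(t)-H_i(a)|\le S_i(a)$. Hence
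$$\min\{1,H_i(a)^2\}\le2\min\{1,\varphi(t)^2\}+2S_i(a).$$
Integrating over these disjoint unit intervals gives $\sum_{i\in\mathcal I}\min\{1,H_i(a)^2\}\le24\|a\|_1$.

Finally, split a general $a$ into its parts on $\mathcal I$ and $\mathcal I^c$, and use $|a_k|\le1+a_k^2$. The lemma follows with $w_k=C(s_k+h_k^2)$ for $k\in\mathcal I$ and $w_k=C$ otherwise. ∎
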